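# Finite Strategy Certificates that Preserve Near-Optimality in Stochastic Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy certificate describes many winning strategies by local rules, so that a controller can later adapt to criteria unknown at design time. We ask whether one finite certificate can leave room for near-optimal adaptation to every such criterion. We consider turn-based stochastic parity games of size $n$, with a threshold $\lambda$ at least $\varepsilon$ below the value, and give an explicit certificate with $(2kn/\varepsilon)^{O(k^3)}$ levels per state. It consists of a local linear inequality and an almost-sure parity condition, and every strategy following it wins with probability at least $\lambda$. Conversely, take any $k$ prefix-independent Borel payoffs with values in $[0,1]$. Whatever a strategy winning with probability $\lambda$ guarantees for them, some strategy following the certificate guarantees up to $\varepsilon$. The number of levels is independent of the payoffs and the transition probabilities, and no stopping assumption is made. The same holds for a discounted reward, uniformly in the discount factor, and there the parity condition can be replaced by one fixed strategy template. The proof rests on a new inequality for martingales near monotone sets. We also show that finitely many levels cannot approximately reproduce all winning behaviours.

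## 1 Introduction

In controller synthesis, a system and its uncertain environment are commonly modelled as a stochastic game, and the specification asks that a parity objective $\Phi$ hold with probability at least $\lambda$. The specification is rarely all that matters. Energy use, mechanical wear or the reward of a learning agent may become known only after synthesis. It is then useful to have a whole family of winning strategies, described by rules that can be checked one step at a time.

Baier, Cauquil, Chau, Klüppelholz and Schmuck [6] introduced *Actionable Strategy Certificates* (ASCerts) for this purpose. An ASCert gives each state a rank that must not increase in expectation, and it adds a strategy template for an almost-sure parity objective. Their experiments show that the remaining freedom can reduce costs revealed at runtime, and they propose shielding in reinforcement learning as an application. However, the ranks are chosen heuristically, and there is no bound on what a controller loses by following them. The loss can be a constant in a game with six states.

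Letting the controller carry a real-valued risk budget avoids this loss, but makes the representation infinite. Rounding the budget is not an evident remedy. Every step adds an error, and the number of relevant steps has no bound in terms of the size of the game. In fact, we show that some winning strategies cannot be imitated with any prescribed finite set of budget values.

Our main result is that polynomially many values nevertheless suffice to preserve *performance*. A strategy that cannot be imitated can be replaced by an almost equally good one that can.

**Contribution.** Let $n$ be the size of the game, and assume that $\lambda$ is at least $\varepsilon$ below its value.

- We define a *levelled certificate* whose levels at a state are its value and the multiples of $1/N$ below that value. It is sound for the exact threshold $\lambda$. For $N=(2kn/\varepsilon)^{O(k^3)}$, it loses at most $\varepsilon$ on any $k$ prefix-independent $[0,1]$-valued Borel criteria chosen afterwards (Theorem 2).
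- The certificate retains a qualitative requirement: almost surely, $\Phi$ holds or the level reaches $0$. For safety objectives this is automatic, so we obtain a finite shield. For parity objectives, one fixed template suffices to preserve near-optimality for every discounted reward and every discount factor (Corollary 2).
- The main technical result states that every achievable vector of such criteria is nearly achieved with budgets that move little, apart from steps of negligible total variance (Theorem 1).
- In a five-state game, no finite set of levels preserves near-optimality for all $\omega$-regular criteria. The same example shows that $N$ must grow at least linearly with $n$ (Proposition 1).

The constant in our exponent is very large. The result establishes polynomial size for fixed $k$, but does not give a practical choice of $N$. The longer proofs are in the appendix.

**Related work.** *Permissive representations* include strategy templates for sure and almost-sure winning [3,18] and memoryless multi-strategies [12]. Splitting a quantitative objective into a stochastic invariant and an almost-sure objective, as we do, follows [1,6]. Heck et al. [15] prove that a shield for probabilistic safety cannot be both safe and maximally permissive. Our controller avoids this obstacle by announcing how it allocates its risk.

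*Risk budgets* are the closest precedent. Hamel-De le Court et al. use them to build shields that preserve optimality for safety in Markov decision processes (MDPs) [14], with an extension to robust MDPs [13]. Their budgets are real numbers. Rounded budgets give approximation schemes for constrained MDPs, with a precision that depends on the horizon [17]. Our bound covers games and parity objectives, and it involves no horizon.

*Vectors of promised payoffs* are classical in repeated games [2]. They are also used in multi-objective stochastic games, where exact achievability can require infinite memory [11]. For several reachability objectives, Ashok et al. [4] approximate the achievable set, without a convergence rate. For a single objective, a related robustness property is proved in [9].

Our proof borrows Burkholder's method of defining an auxiliary function by optimising over martingales [8], and the duality between transaction costs and price processes [16]. The martingales that arise are related to the bi-martingales of [5]. To our knowledge, Lemma 1 and Theorems 1 and 2 are new.

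## 2 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm and $x\cdot y$ for the inner product. Vectors are compared coordinatewise, and a scalar added to a vector is added to every coordinate.

**Stochastic Games.** A turn-based stochastic game is a tuple $\mathcal G=(S,S_1,S_2,\bar s,Act,\delta)$. The finite state set $S$ is partitioned between Players 1 and 2, and $\bar s$ is the initial state. In state $s$, its owner picks one of finitely many enabled actions $a$, and the next state is $s'$ with probability $\delta(s,a,s')$. Every state has an enabled action. The *size* $n$ of $\mathcal G$ is the number of triples with $\delta(s,a,s')>0$.

Strategies $\sigma_1,\sigma_2$ may be randomised and history-dependent. By Kuhn's theorem, private randomised memory adds no power.

**Objectives and Criteria.** A parity objective $\Phi$ asks that the largest colour seen infinitely often be even. Its value is
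$$v^*(s)=\sup_{\sigma_1}\inf_{\sigma_2}\Pr\nolimits_s^{\sigma_1,\sigma_2}(\Phi).$$
Player 1 has a pure memoryless strategy $\sigma^*$ that attains the value from every state [10]. A *safety objective* is the special case of avoiding a set of absorbing states.

A *criterion* is a Borel function from plays to $[0,1]$ that is *prefix-independent*, meaning that deleting a finite prefix does not change it. Examples are indicators of parity objectives and mean payoffs with rewards in $[0,1]$. A strategy $\sigma_1$ *guarantees* $u\in[0,1]^k$ for $f=(f_1,\dots,f_k)$ if $\mathbb E_{\bar s}^{\sigma_1,\sigma_2}[f]\ge u$ for all $\sigma_2$. It is *$\lambda$-winning* if it guarantees $\lambda$ for the indicator $\mathbf 1_\Phi$.

**Monotone Sets.** A set $\Gamma\subseteq\mathbb R^k\times\mathbb R^k$ is *monotone* if $(u-u')\cdot(p-p')\ge0$ for all $(u,p),(u',p')\in\Gamma$. The graph of the subdifferential $\partial\varphi$ of a closed proper convex function $\varphi$ is monotone.

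Besides standard convex duality [19], we use the Brøndsted–Rockafellar theorem [7]. It states that if $\varphi(y)\ge\varphi(u)+p\cdot(y-u)-\zeta$ for all $y$, then the graph of $\partial\varphi$ contains a point $(u',p')$ with $|u-u'|\le\sqrt\zeta$ and $|p-p'|\le\sqrt\zeta$.

## 3 Overview and Problem Statement

**A Motivating Example.** The following game is a variant of examples in [6,15]. A robot is placed at $s_1$ or $s_2$ with equal probability. At $s_i$ it either enters a winning sink or carries out a task that leaves it in a losing sink $z_i$. Let $\lambda=1/2$.

The ranks $\mathbf x$ of an ASCert satisfy $\mathbf x(s_1)+\mathbf x(s_2)\le1$, and task $i$ may be chosen with probability at most $\mathbf x(s_i)$. So one of the tasks is carried out with overall probability at most $1/4$. If this task turns out to be the valuable one, the certificate loses $1/4$, since a $\lambda$-winning strategy could carry it out with probability $1/2$.

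Now let the robot carry a *level*, the probability of winning that it still owes. Starting from $1/2$, it may take level $0$ at $s_1$ and level $1$ at $s_2$, or the reverse. A single rule, that the level must not decrease in expectation, permits both choices.

**Challenges and Problem Statement.** In larger games, the amount owed can behave like a random walk with arbitrarily small steps. A martingale on a fixed finite set jumps only a bounded number of times in expectation, so it cannot follow such a walk. Moreover, Player 2 has a say in how long the walk lasts.

> **Problem Statement:** Given $(\mathcal G,\Phi)$, $\lambda$ and $\varepsilon$, find a small finite certificate such that all strategies following it are $\lambda$-winning and, for criteria revealed later, one of them is within $\varepsilon$ of any given $\lambda$-winning strategy.

**Our Approach.** We annotate a strategy with *budgets*, which are vectors of promised payoffs, and we charge a fee whenever the budget moves. The fee is then raised gradually. After each increase we repair the strategy, either by shifting budgets slightly or by jumping to another of its histories that ends in the same state.

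By duality, an expensive repair is witnessed by a martingale of *prices* that moves against the budget. Since no jump is profitable for this witness, budget and price stay near a monotone set, on which they would have to move together. Section 4 shows that these two behaviours are nearly incompatible. Section 5 rounds the resulting budgets to levels.

## 4 Budgets of Small Variation

### 4.1 Plans

We first make all random choices binary. Order the successors of each state-action pair, and draw the successor by testing them one after another with the appropriate conditional probabilities. This gives an equivalent arena with at most $2n$ *positions*. Each position belongs to a player or is *random* with two successors. Auxiliary positions with one successor are given to Player 1. Fix criteria $f=(f_1,\dots,f_k)$.

**Definition 1 (Plan).** A *plan* is a countable rooted directed graph. Every node $h$ has a position and a *budget* $b(h)\in\mathbb R^k$, and is of one of two kinds.

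- A *coin node* has two children, possibly equal, at its own position. They are chosen with positive probabilities specified by the plan.
- A *move node* has children at successor positions. At a position of Player 1 it has one child. At a position of Player 2 it has one child per successor. At a random position it has two children, chosen with the probabilities of the game.

Coin nodes and move nodes at random positions are *chance nodes*. At a chance node with children $h_0,h_1$ and probabilities $q_0,q_1$, we require $b(h)=q_0b(h_0)+q_1b(h_1)$ and put
$$w(h)=q_0q_1,\qquad d(h)=b(h_1)-b(h_0).$$
Every other node passes its budget unchanged to its children.

An *opponent* resolves the moves of Player 2, possibly at random, knowing the path through the plan so far. Against any opponent the budget is a martingale.

**Definition 2 (Validity).** A plan is *$\alpha$-valid* if all budgets lie in $[-\alpha,1+\alpha]^k$ and the following holds almost surely, from every node and against every opponent: the path contains infinitely many move nodes, and the resulting play $\pi$ satisfies $\lim_t b(h_t)\le f(\pi)+\alpha$.

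In particular, an $\alpha$-valid plan guarantees $b(h)-\alpha$ in expectation from each node $h$. Below, $\sum_h$ denotes the sum over the chance nodes visited, counted with multiplicity.

**Theorem 1 (Small Variation).** *There is an absolute constant $c_0\ge1$ with the following property. Let $\eta\in(0,1/4]$ and $0<\theta\le(\eta/(kn))^{c_0k^3}$. If some strategy guarantees $u\in[0,1]^k$ for the criteria $f$, then there is an $\eta$-valid plan with root position $\bar s$ and root budget $u$ such that, against every opponent,*
$$\mathbb E\sum_h w(h)\min\{|d(h)|^2,\ \theta|d(h)|\}\le\eta^3. \tag{1}$$

Thus steps of length at most $\theta$ have total variance at most $\eta^3$, and the other steps have expected total length at most $2\eta^3/\theta$.

### 4.2 Martingales near Monotone Sets

Let $Z=(u,p)$ be a continuous $L^2$-bounded martingale in $\mathbb R^k\times\mathbb R^k$ with $Z_0$ constant. Write $\langle u,p^\top\rangle$ for the matrix of covariations $\langle u_i,p_j\rangle$. We call $Z$ *opposed* if there is a fixed invertible matrix $T$ such that, almost surely, all increments of $-T\langle u,p^\top\rangle T^{-1}$ are symmetric and positive semidefinite. In that case $A=-\operatorname{tr}\langle u,p^\top\rangle$ is non-decreasing.

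**Lemma 1.** *There is $\gamma=\Omega(k^{-3})$ such that, for every opposed $Z$, every non-empty monotone $\Gamma$ and every $r\in(0,1]$,*
$$\mathbb E\int_0^\infty \mathbf 1[\operatorname{dist}(Z_t,\Gamma)\le r]\,dA_t\ \le\ r^\gamma\bigl(1+\mathbb E|Z_\infty-Z_0|^2\bigr).$$

No regularity of $\Gamma$ is assumed. The proof finds a scale at which $u$ and $p$ move in nearly orthogonal subspaces while they are close to $\Gamma$. A linear change of coordinates then shrinks both motions while preserving $A$ and monotonicity, and the argument repeats at the next scale.

### 4.3 Raising the Fee

Let $\psi$ be the convex function with $\psi(x)=|x|^2/2$ for $|x|\le\theta$ and $\psi(x)=\theta|x|-\theta^2/2$ otherwise. The *$\rho$-cost* of a node is the supremum, over all opponents, of
$$\mathbb E\sum_h\rho\,w(h)\,\psi(d(h))$$
for paths starting at that node. The $\rho$-cost of a plan is that of its root.

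In a $\frac12$-valid plan, each coordinate of the budget is a martingale in an interval of length $2$. Hence
$$\mathbb E\sum_h w(h)|d(h)|^2\le k, \tag{2}$$
and all $\rho$-costs are at most $\rho k/2$.

**Lemma 2.** *Let $\eta,\theta$ be as in Theorem 1, and put $\bar\rho=4k/\eta^3$ and $R=\eta/\bar\rho$. There is $\chi\in(0,1]$ such that the following holds whenever $1\le\rho\le\bar\rho/2$ and $\alpha+\chi R\le1/2$. For every $\alpha$-valid plan of $\rho$-cost $C$, there is an $(\alpha+\chi R)$-valid plan with the same root position and root budget whose $(1+\chi)\rho$-cost is at most $C+\chi R$.*

Keeping the old plan would add $\chi C$ to the cost. The lemma replaces this by $\chi R$, and Theorem 1 follows by iteration (Appendix A.3).

## 5 Levelled Certificates

### 5.1 Definition and Soundness

A *level family* $L$ assigns to each state $s$ a finite set $L_s\subseteq[0,1]$ containing $0$. A *levelled strategy* starts with a level in $L_{\bar s}$. In each round it chooses an action if the state belongs to Player 1. Once the successor $s'$ is known, it draws a new level from $L_{s'}$. Both choices may depend on the history of states, actions and levels, which Player 2 also sees.

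**Definition 3.** A levelled strategy *follows* $L$ if it satisfies two rules.

- **(R1)** After every compliant history ending in state $s$ and level $\ell$, the next level has expectation at least $\ell$. If $s\in S_2$, this holds for each action of Player 2. If $\ell=0$, the next level is $0$.
- **(R2)** Against every strategy of Player 2, almost surely $\Phi$ holds or the level reaches $0$.

Rule (R1) is a linear inequality involving only $s$, $\ell$ and the successors of $s$. It is the certificate condition of [6] for the rank $\mathbf x(s,\ell)=1-\ell$ and the invariant $\{\ell>0\}$, in the game extended by levels. Rule (R2) is the almost-sure objective for which [6] computes a template.

For an integer $N\ge1$, the *$N$-level certificate* is the family
$$L^N_s=\{j/N : j\in\mathbb N,\ 0\le j/N\le v^*(s)\}\cup\{v^*(s)\}.$$
The *fallback* plays $\sigma^*$ and takes the level $v^*(s')$ at each new state $s'$, unless the level is already $0$.

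**Lemma 3 (Soundness).** *A strategy that follows a level family from initial level $\ell_0$ is $\ell_0$-winning. The fallback follows $L^N$ from every state $s$ and every level in $L^N_s$.*

*Proof.* By (R1), the levels form a bounded submartingale. By (R2), their limit is at most $\mathbf 1_\Phi$ almost surely. Hence $\Pr(\Phi)\ge\ell_0$.

Under $\sigma^*$, the process $v^*(s_t)$ is a submartingale, and all levels in $L_s^N$ are at most $v^*(s)$. This gives (R1) for the fallback. If its level never reaches $0$, the conditional probability of $\Phi$ is always at least the least positive entry of $v^*$. Lévy's zero-one law gives (R2). ∎

Consequently, a controller that has obeyed (R1) so far can always continue in a way that satisfies both rules.

### 5.2 Preservation of Near-Optimality

Put $\lambda_N=\lceil\lambda N\rceil/N$.

**Theorem 2 (Main Theorem).** *There is an absolute constant $c_1$ with the following property. Let $(\mathcal G,\Phi)$ be a stochastic parity game of size $n$, let $k\ge1$ and $\varepsilon\in(0,1)$, and suppose that*
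$$0\le\lambda\le v^*(\bar s)-\varepsilon,\qquad N\ge(2kn/\varepsilon)^{c_1k^3}.$$

1. *Every strategy that follows $L^N$ from level $\lambda_N$ is $\lambda$-winning.*
2. *Let $f_1,\dots,f_k$ be any prefix-independent Borel functions with values in $[0,1]$. If a $\lambda$-winning strategy guarantees $u$ for them, then some strategy that follows $L^N$ from level $\lambda_N$ guarantees $u-\varepsilon$.*

The certificate is determined by $N$ and the value vector $v^*$. It requires neither knowledge of the criteria nor a heuristic for permissiveness.

The proof applies Theorem 1 and tracks the budget for $\Phi$ on the grid. It ignores the small steps and rounds the others at random. In the unlikely event that the accumulated error becomes large, it switches to the fallback. Rounding therefore costs some performance but never affects soundness.

### 5.3 Monitors, Shields and Discounted Rewards

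Criteria that depend on the prefix can be handled through a monitor.

**Corollary 1.** *Theorem 2, with $nm$ in place of $n$, holds for all payoffs $f_1,\dots,f_k$ that are criteria on the product of $\mathcal G$ with a common deterministic automaton of at most $m$ states. The certificate does not depend on the automaton.*

This covers $\omega$-regular criteria of bounded automaton size.

If $\Phi$ is a safety objective, then $L^N_s=\{0\}$ at every unsafe state, so (R2) holds automatically. In this case Theorem 2 gives a finite shield that only checks (R1).

For general $\Phi$, Theorem 2 leaves the way of meeting (R2) to the strategy. For discounted rewards it can be fixed in advance. Call a levelled strategy *committing* if it obeys (R1) for $L^N$ and, against every opponent, almost surely switches to the fallback eventually. With one extra bit of state, this is a strategy template in the sense of [3,6]. The switch is a live group, and afterwards all other choices are unsafe.

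**Corollary 2.** *There is an absolute constant $c_2$ such that the following holds for $\varepsilon\in(0,1)$, $0\le\lambda\le v^*(\bar s)-\varepsilon$ and $N\ge(2n/\varepsilon)^{c_2}$. Every committing strategy with initial level $\lambda_N$ is $\lambda$-winning. Moreover, let $r\colon S\times Act\to[0,1]$ and $\beta\in[0,1)$ be arbitrary, and put*
$$D=(1-\beta)\sum_{t\ge0}\beta^t r(s_t,a_t).$$
*If a $\lambda$-winning strategy guarantees $u$ for $D$, then a committing strategy with initial level $\lambda_N$ guarantees $u-\varepsilon$.*

### 5.4 Limits of Finite Certificates

The dependence on $m$ in Corollary 1 cannot be removed, whatever levels are used.

**Proposition 1.** *There are a five-state MDP with a safety objective of value $1$, and $\omega$-regular events $\Psi_m$ with deterministic automata of $O(m)$ states, such that the following hold.*

1. *Some $\frac12$-winning strategy has $\Pr(\Psi_m)=\frac12$.*
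2. *Suppose that distinct elements of $\bigcup_sL_s$ differ by at least $g$. Then every strategy following $L$ from a level at least $\frac12$ has $\Pr(\Psi_m)\le\frac14+\frac1{2mg}$.*

So every finite level family misses some winning behaviour by almost $1/4$ in total variation. In the product with the automaton, which has size $O(m)$, the event $\Psi_m$ is prefix-independent and $L^N$ has $g=1/N$. Hence Theorem 2 needs $N=\Omega(n)$, already for $k=1$ and $\varepsilon=1/8$.

## 6 Conclusion

A finite certificate cannot approximately reproduce all quantitatively winning strategies. For thresholds at least $\varepsilon$ below the value, it can still match their guarantees up to $\varepsilon$ on any fixed number of prefix-independent criteria, with polynomially many levels chosen in advance. The probabilistic constraint thereby becomes a local inequality together with an almost-sure condition.

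We leave open the best exponent for one criterion, and whether the exponent must grow with $k$. We also do not know whether a fixed template can replace (R2) for mean-payoff criteria.

## A Proofs for Section 4

### A.1 Proof of Lemma 1

Write $V=\mathbb E|Z_\infty-Z_0|^2$, and let $\langle Z\rangle$ be the sum of the quadratic variations of the coordinates. Let $\Lambda(r)$ be the supremum, over all opposed $Z$ and all $\Gamma$, of the left-hand side of the lemma divided by $1+V$. Since $dA\le\frac12d\langle Z\rangle$, we have $\Lambda\le\frac12$. Put
$$a=\frac1{1200k},\qquad J=\frac{16}{a^3},\qquad M=2400k\cdot4^J.$$
We prove
$$\Lambda(r)\le\tfrac12\Lambda(Mr)\qquad\text{for }r\le1/M. \tag{3}$$
Iterating (3) gives $\Lambda(r)\le 2^{-1-\lfloor\log_M(1/r)\rfloor}\le r^\gamma$, where $\gamma=1/\log_2M=\Omega(k^{-3})$.

All quantities depend only on the law of $Z$. We may therefore work on path space and use regular conditional probabilities.

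**Step 1: Choosing a scale.** For $\tau\in\{4^{-1},\dots,4^{-J}\}$, the shells
$$\{z: a\tau/4\le\operatorname{dist}(z,\Gamma)\le3a\tau/4\}$$
are disjoint. Fix $\tau$ such that the expected increase of $\langle Z\rangle$ while $Z$ is in the shell is at most $V/J$. Note that $r\le a\tau/2$.

Define successive *blocks* of time. A block starts at the next time when $\operatorname{dist}(Z,\Gamma)\le r$. It ends when $Z$ is at distance $\tau$ from its value at the start, or at time $\infty$ if this never happens. The blocks cover all times with $\operatorname{dist}(Z,\Gamma)\le r$. By orthogonality of martingale increments,
$$\tau^2\,\mathbb E[\#\text{blocks}]\le1+V. \tag{4}$$

A block is *bad* if it ends at distance more than $a\tau$ from $\Gamma$. In each block, consider the interval that starts when the distance to $\Gamma$ first equals $a\tau/2$. It lasts until $Z$ has moved by $a\tau/4$ or the block ends. During this interval $Z$ stays in the shell, and in a bad block it does move by $a\tau/4$. Hence $(a\tau/4)^2\,\mathbb E[\#\text{bad blocks}]\le V/J$, that is,
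$$\tau^2\,\mathbb E[\#\text{bad blocks}]\le aV. \tag{5}$$

**Step 2: Near-orthogonality within a block.** Condition on the past at the start of a block, and let $\nu$ be the probability that the block is bad. Let $\zeta=(U,P)$ be the increment of $Z$ over the block, divided by $\tau$. Then $|\zeta|\le1$ and $\mathbb E\zeta=0$. Put
$$\Sigma_U=\mathbb E[UU^\top],\qquad\Sigma_P=\mathbb E[PP^\top],\qquad\Sigma_\times=\mathbb E[UP^\top].$$
As $Z$ is opposed, $\Sigma_\times$ is similar to a symmetric negative semidefinite matrix. So $\operatorname{tr}\Sigma_\times\le0$ and $\operatorname{tr}(\Sigma_\times^2)\ge0$.

Let $(U',P')$ be an independent copy of $\zeta$, and put
$$Y=U\cdot P,\qquad Y'=U'\cdot P',\qquad X=(U-U')\cdot(P-P').$$
Then $\mathbb EX=2\mathbb EY\le0$.

Suppose two points $(u,p),(u',p')$ are within $a\tau$ of $\Gamma$ and within $2\tau$ of each other. Monotonicity gives
$$(u-u')\cdot(p-p')\ge-(4a+2a^2)\tau^2\ge-6a\tau^2.$$
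Thus $Y\ge-6a$ unless the block is bad, and $X\ge-6a$ unless one of the two copies is bad. In all cases $|Y|\le\frac12$ and $|X|\le2$. A variable with non-positive mean has $L^1$-norm at most twice the mean of its negative part, so
$$\mathbb E|Y|\le12a+\nu,\qquad\mathbb E|X|\le12a+8\nu.$$
The variable $\Xi=U\cdot P'+U'\cdot P=Y+Y'-X$ satisfies $|\Xi|\le1$. Therefore
$$2\operatorname{tr}(\Sigma_U\Sigma_P)+2\operatorname{tr}(\Sigma_\times^2)=\mathbb E\,\Xi^2\le\mathbb E|\Xi|\le36a+10\nu.$$
It follows that $\operatorname{tr}(\Sigma_U\Sigma_P)\le18a+5\nu$.

**Step 3: Changing coordinates.** Let $G=16k\Sigma_P+\frac1{16}I$. Then
$$\operatorname{tr}(G\Sigma_U)\le288ka+80k\nu+\tfrac1{16},\qquad\operatorname{tr}(G^{-1}\Sigma_P)\le\tfrac1{16}.$$
Apply the map $(u,p)\mapsto\frac4\tau(G^{1/2}u,G^{-1/2}p)$ to the block and to $\Gamma$. The image of $\Gamma$ is monotone. The covariation matrix is conjugated by $G^{1/2}$ and multiplied by $16/\tau^2$. So the image of the block is opposed, and $A$ is multiplied by $16/\tau^2$. Distances grow by a factor of at most $20\sqrt k/\tau\le M$.

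By the definition of $\Lambda$, the conditional expected contribution of the block to the integral is at most
$$\frac{\tau^2}{16}\Lambda(Mr)\Bigl(1+16\operatorname{tr}(G\Sigma_U)+16\operatorname{tr}(G^{-1}\Sigma_P)\Bigr)\le\tau^2\Lambda(Mr)\Bigl(\tfrac3{16}+288ka+80k\nu\Bigr).$$
Sum over the blocks using (4) and (5). The total is at most
$$\Lambda(Mr)(1+V)\bigl(\tfrac3{16}+368ka\bigr)\le\tfrac12\Lambda(Mr)(1+V).$$
This proves (3). ∎

### A.2 Proof of Lemma 2

Let $C(h)$ be the $\rho$-cost of node $h$ in the given plan. At a chance node,
$$C(h)=\rho w(h)\psi(d(h))+q_0C(h_0)+q_1C(h_1).$$
At any other node, $C(h)$ is at least the cost of each child. Put
$$K=k\bar\rho,\quad B=K/R,\quad c=\bar\rho\theta,\quad\xi=8\sqrt k\,c,\quad\chi=\frac c{2K\bar\rho},\quad\rho'=(1+\chi)\rho.$$
The numbers $\bar\rho$, $B$ and $1/R$ are polynomial in $k/\eta$, and $1/\gamma=O(k^3)$. Hence a sufficiently large absolute constant $c_0$ ensures
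$$9\sqrt{kc}\le1,\qquad k\sqrt c+2n\,(9\sqrt{kc})^\gamma\bigl(1+k+(B+4)^2\bigr)\le R. \tag{6}$$
We also have $0\le C\le K$, $\chi\le1$, $\rho'\le\bar\rho$ and $\chi K\le\xi/2$.

**Step 1: Price processes.** Costs and budgets are bounded. So there is a finite set $H$ of nodes, the *targets*, such that every node $h$ has a target $h^*$ at the same position with
$$|C(h)-C(h^*)|+B\,|b(h)-b(h^*)|\le\xi.$$
For a *price* $p\in\mathbb R^k$, call $(h,p)$ *tight* if every target $h^*$ at the position of $h$ satisfies
$$C(h)-p\cdot b(h)\le C(h^*)-p\cdot b(h^*)+\xi.$$

We use the representation
$$\rho'\psi(x)=\max_{|\omega|\le\rho'\theta}\Bigl(\omega\cdot x-\frac{|\omega|^2}{2\rho'}\Bigr). \tag{7}$$
At a chance node $h$, write $w=w(h)$ and $d=d(h)$. The maximiser for $x=d$ is $\omega_h=\rho'\nabla\psi(d)$, a non-negative multiple of $d$. For $|\omega|\le\rho'\theta$ define the *gain*
$$g(h,\omega)=w\Bigl(\rho\psi(d)-\frac{|\omega-\omega_h|^2}{2\chi\rho'}\Bigr).$$
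Strong concavity in (7) gives
$$w\Bigl(\omega\cdot d-\frac{|\omega|^2}{2\rho'}\Bigr)\le\rho w\psi(d)+\chi g(h,\omega). \tag{8}$$

A *price process* is a finite random tree of pairs $(h,p)$. At each pair it does one of the following.

- It stops and pays $R|p|$.
- It keeps $h$ and splits $p$ at random into two prices with mean $p$.
- If $h$ is not a chance node, it moves to a child of its choice and keeps $p$.
- If $h$ is a chance node and $(h,p)$ is tight, it chooses $\omega$ with $|\omega|\le\rho'\theta$ and receives $g(h,\omega)$. It then moves to $(h_j,p_j)$ with probability $q_j$, where $p_0=p+q_1\omega$ and $p_1=p-q_0\omega$.

The price is a martingale. Let $W(h,p)$ be the supremum of the expected net receipts over all price processes starting at $(h,p)$. The splitting rule makes $W(h,\cdot)$ concave. Moreover,
$$-R|p|\le W(h,p)\le K-R|p|. \tag{9}$$
The lower bound comes from stopping at once. The upper bound follows from $g\le\rho w\psi(d)$ and Jensen's inequality.

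**Step 2: $W(h,p)\le R$ for all $h,p$.** By (9) we may assume $|p|<B$. Fix a price process starting at $(h,p)$.

*Bounding the price.* Suppose a split from inside the ball of radius $B$ has an outcome outside it. First split to the endpoints of the part of the segment that lies in the ball, and then complete the original split from there. This does not change the law of the outcome.

Now cut the process as soon as $|p|\ge B$, and drop all stopping payments. By (9), the expected receipts do not decrease. The price now always has norm at most $B+c$.

*Idealising the price.* Let $\hat p$ have the same initial value as $p$ and the same increments at splits, but use $\omega_h$ in place of $\omega$ at chance nodes. Cut the process again as soon as $|p-\hat p|>\sqrt c$. For the resulting process put
$$\mathcal E=\mathbb E\sum_h w(h)|\omega-\omega_h|^2.$$
This is the final second moment of the martingale $p-\hat p$. So the second cut occurs with probability at most $\mathcal E/c$, and it removes conditional expected gains of at most $K$.

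Since $1/(2\chi\rho')\ge K/c$, the original expected net receipts are at most
$$\mathbb E\sum_h\rho w(h)\psi(d(h))-\frac{\mathcal E}{2\chi\rho'}+\frac{K\mathcal E}c\ \le\ \mathbb E\sum_h\rho w(h)\psi(d(h)), \tag{10}$$
where the sums refer to the cut process. Throughout that process, $|\hat p|\le B+4$.

*Long steps.* If $|d|>\sqrt c$, then $\rho\psi(d)\le c|d|\le\sqrt c\,|d|^2$. By (2), these steps contribute at most $k\sqrt c$ to (10).

*Short steps.* For each position $x$ that occurs in the plan, let $\varphi_x$ be the largest closed convex function with $\varphi_x(b(h'))\le C(h')$ for all nodes $h'$ at $x$. Let $\Gamma_x$ be the graph of $\partial\varphi_x$.

Consider a chance step from $(h,p)$ at position $x$. The pair is tight and $|p|\le B$. By the choice of $H$, every node $h'$ at $x$ satisfies
$$C(h')\ge C(h)+p\cdot(b(h')-b(h))-2\xi.$$
Hence $\varphi_x(y)\ge\varphi_x(b(h))+p\cdot(y-b(h))-2\xi$ for all $y$. By the Brøndsted–Rockafellar theorem, $(b(h),p)$ is within $2\sqrt\xi$ of $\Gamma_x$.

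The two outcomes of this step for $(b,\hat p)$ differ by $(d,-\omega_h)$. If $|d|\le\sqrt c$, the whole segment between them is therefore within
$$2\sqrt\xi+3\sqrt c\le9\sqrt{kc}$$
of $\Gamma_x$.

Make $(b,\hat p)$ continuous as follows. Replace each binary step, with outcomes $z_0,z_1$ and probabilities $q_0,q_1$, by $z_0+X_t(z_1-z_0)$. Here $X$ is a Brownian motion started at $q_1$ and run until it hits $\{0,1\}$, which takes expected time $q_0q_1$.

The resulting martingale $Z$ is opposed with $T=I$. Indeed, splits create no covariation between $b$ and $\hat p$, and chance steps create it at the rate $-d\,\omega_h^\top$, which is symmetric and negative semidefinite. During a chance step, the expected increase of $A$ is
$$w\,d\cdot\omega_h\ge\rho w\psi(d),$$
by convexity of $\psi$. Also $\mathbb E|Z_\infty-Z_0|^2\le k+(B+4)^2$.

Apply Lemma 1 with $r=9\sqrt{kc}$ to each of the at most $2n$ sets $\Gamma_x$. Adding the long steps and using (6), we find that (10) is at most $R$.

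**Step 3: A cost bound for shifted budgets.** For a function $\varphi$ on $\mathbb R^k$, write $\varphi^\flat(p)=\inf_y(\varphi(y)-p\cdot y)$. Define
$$F_h(y)=C(h)+\sup_p\bigl(p\cdot(y-b(h))+\chi W(h,p)\bigr).$$
This function is closed and convex. By (9), it is non-negative, and it is finite exactly when $|y-b(h)|\le\chi R$. Step 2 and the concavity of $W(h,\cdot)$ give, respectively,
$$F_h(b(h))\le C(h)+\chi R,\qquad F_h^\flat(p)=C(h)-p\cdot b(h)+\chi W(h,p). \tag{11}$$

Suppose $h$ is not a chance node and $h'$ is a child. Then $C(h')\le C(h)$ and $W(h',\cdot)\le W(h,\cdot)$, so $F_{h'}\le F_h$.

Now let $h$ be a chance node. We consider the options of *proceeding* and of *jumping* to a target $h^*$ at the same position. Their costs are
$$Q(y)=\min_{q_0y_0+q_1y_1=y}\Bigl(\rho'w\psi(y_1-y_0)+\sum_jq_jF_{h_j}(y_j)\Bigr),\qquad Q_{h^*}(y)=F_{h^*}(y)+\frac\xi2.$$
We claim that for every $p$, one of these functions has $\flat$-transform at most $F_h^\flat(p)$.

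Suppose first that $(h,p)$ is tight. Insert (7) into $Q^\flat(p)$ and exchange minimum and maximum. This is allowed because the expression is lower semicontinuous and convex in $(y_0,y_1)$, continuous and concave in $\omega$, and both range over compact convex sets. With $p_0,p_1$ as in Step 1, we obtain
$$Q^\flat(p)=\max_{|\omega|\le\rho'\theta}\Bigl(-\frac{w|\omega|^2}{2\rho'}+\sum_jq_jF_{h_j}^\flat(p_j)\Bigr).$$
We have $\sum_jq_j\,p_j\cdot b(h_j)=p\cdot b(h)-w\,\omega\cdot d$. So (11), (8) and the equation for $C(h)$ yield
$$Q^\flat(p)\le C(h)-p\cdot b(h)+\chi\max_\omega\Bigl(g(h,\omega)+\sum_jq_jW(h_j,p_j)\Bigr)\le F_h^\flat(p).$$
The last inequality holds because a price process may take this step at a tight pair.

If $(h,p)$ is not tight, let $h^*$ be a target that violates tightness. By (9), $W(h^*,p)\le W(h,p)+K$. Hence
$$Q_{h^*}^\flat(p)\le F_h^\flat(p)-\xi+\chi K+\xi/2\le F_h^\flat(p).$$
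This proves the claim.

The options are finitely many closed convex functions with compact domains. So their convex hull is closed, and the infimum defining it is attained. Its $\flat$-transform is the minimum of theirs. By the claim and convex duality, the hull is at most $F_h$.

Explicitly, whenever $F_h(y)<\infty$, there are non-negative weights $\mu_0,(\mu_{h^*})$ summing to $1$ and points $y^0,(y^{h^*})$ with weighted mean $y$ such that
$$\mu_0Q(y^0)+\sum_{h^*}\mu_{h^*}\Bigl(F_{h^*}(y^{h^*})+\frac\xi2\Bigr)\le F_h(y). \tag{12}$$
Terms of weight zero are omitted. For each $(h,y)$, fix one such decomposition and minimisers $y_0,y_1$ for $Q(y^0)$.

**Step 4: The new plan.** Its *main nodes* are the pairs $(h,y)$ with $F_h(y)<\infty$. Such a node has the position of $h$ and the budget $y$. If $h$ is not a chance node, the children of $(h,y)$ are the pairs $(h',y)$ for the children $h'$ of $h$.

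If $h$ is a chance node, then $(h,y)$ begins a chain of coin nodes that realises the lottery in (12).

- There is one link for each target of positive weight. It either jumps to $(h^*,y^{h^*})$ or passes on.
- The chain ends in a copy of $h$ with budget $y^0$ and children $(h_0,y_0),(h_1,y_1)$. If $\mu_0=0$, the last link jumps on both outcomes instead.
- The budgets along the chain are the conditional means of the remaining outcomes.

Keep only the nodes reachable from $(\bar h,b(\bar h))$, where $\bar h$ is the old root. This is a plan, and all its budgets lie in $[-\alpha-\chi R,1+\alpha+\chi R]^k$.

*Cost.* This box has diameter at most $2\sqrt k$. So a link that jumps with probability $q$ incurs a $\rho'$-fee of at most $q\cdot2\sqrt k\,c=q\xi/4$.

Charge an additional $\xi/4$ for every jump. By (12), $F_h(y)$ bounds the expected charge up to the next main node plus the expected value of $F$ there. Since $F\ge0$, from every main node and against every opponent,
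$$\mathbb E\Bigl[\text{total }\rho'\text{-fee}+\tfrac\xi4\cdot\#\text{jumps}\Bigr]\le F_h(y).$$
At the root, (11) gives the required cost bound. The inequality also shows that almost surely there are only finitely many jumps.

*Validity.* Fix an opponent and a finite path ending in a main node $(h,y)$. A continuation without jumps projects to a path of the old plan from $h$ with the same play, and it is determined by that projection. The opponent therefore induces an opponent of the old plan.

The probability of a finite continuation without jumps is that of its projection multiplied by factors $\mu_0\le1$. Consequently, continuations that never jump and project into a null set of the old plan have probability zero.

There are countably many finite paths, and almost every path eventually stops jumping. Its remainder thus almost surely satisfies Definition 2 for the old plan. At main nodes the old and new budgets differ by at most $\chi R$, and both converge almost surely. Since $f$ is prefix-independent, the new plan is $(\alpha+\chi R)$-valid. ∎

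### A.3 Proof of Theorem 1

We first build a $0$-valid plan. Unfold a strategy that guarantees $u$ into a tree. Realise each of its lotteries by coin nodes that test the actions one after another.

Let $\bar b_i(h)$ be the infimum, over all opponents, of the expectation of $f_i$ from $h$. Then $\bar b(h)=q_0\bar b(h_0)+q_1\bar b(h_1)$ at chance nodes, and $\bar b$ does not decrease along other edges. Give the root the budget $u$, and at chance nodes put
$$b_i(h_j)=b_i(h)\,\bar b_i(h_j)/\bar b_i(h),$$
or $0$ if $\bar b_i(h)=0$. This defines a plan with $0\le b\le\bar b$. Against any opponent, $b_i(h_t)\le\mathbb E[f_i\mid h_t]$, and the right-hand side converges almost surely to $f_i$ by Lévy's theorem. So the plan is $0$-valid. Its $1$-cost is at most $k/2$.

Apply Lemma 2 repeatedly until $\rho=(1+\chi)^m$ first exceeds $\bar\rho/2$. Then $m\chi\le(1+\chi)^m\le\bar\rho$. So the tolerance and the cost each increase by at most $\bar\rho R=\eta$ in total.

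The final plan is $\eta$-valid and has $\rho$-cost at most $k$. Since $\min\{|x|^2,\theta|x|\}\le2\psi(x)$, the left-hand side of (1) is at most $2k/\rho\le\eta^3$. ∎

## B Proofs for Section 5

The levelled strategies below use private memory. Kuhn's theorem replaces their choices by the conditional distributions given the visible history. This preserves the law of the play against every opponent. It also preserves (R1), which is linear.

### B.1 Proof of Theorem 2

Part 1 follows from Lemma 3. For part 2, put
$$\eta=\varepsilon^2/8,\qquad\theta=\bigl(\eta/((k+1)n)\bigr)^{c_0(k+1)^3}.$$
For a suitable $c_1$ we have $N\ge2/\theta$. Also $\theta\le\eta$, and so $\lambda_N\in L^N_{\bar s}$.

Add the criterion $f_0=\mathbf 1_\Phi$. Playing $\sigma^*$ with probability $\varepsilon/2$, and the given strategy otherwise, guarantees $u_i-\varepsilon/2$ for each $f_i$ with $i\ge1$. For $f_0$ it guarantees
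$$\lambda+\varepsilon^2/2=\lambda+4\eta\ge\lambda_N+3\eta.$$
Theorem 1 gives an $\eta$-valid plan satisfying (1) whose root budget has $b_0=\lambda_N+3\eta$ and $b_i=\max\{u_i-\varepsilon/2,0\}$.

Extend $v^*$ to all positions. From any node $h$ at position $x$, the plan guarantees $b_0(h)-\eta$ for $\Phi$. Hence
$$b_0(h)-\eta\le v^*(x). \tag{13}$$

**Rounding.** Run the plan together with a counter $y\in\frac1N\mathbb Z$, initially $\lambda_N$. At a chance node with $|d|>\theta$, add the increment of $b_0$ to $y$ and round without bias to a neighbouring multiple of $1/N$. At all other nodes, leave $y$ unchanged.

Then $y$ is a martingale. So is $e=y-b_0+3\eta$, which starts at $0$ and has increments of absolute value at most $\theta$. We bound the conditional variance of these increments.

- If $|d|\le\theta$, it is at most $w|d|^2$.
- If $|d|>\theta$, rounding an increment $z$ adds variance at most $|z|/N$, and $\mathbb E|z|\le2w|d|$. So the variance is at most $w\theta|d|$.

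Raise an *alarm* at the first node where $|e|\ge\eta$. By (1) and Kolmogorov's maximal inequality, the alarm has probability at most $\eta$ against every opponent. Up to and including the alarm we have $|e|\le2\eta$, so (13) gives
$$y\le b_0-\eta\le v^*(\text{current position}). \tag{14}$$

**The strategy.** Follow the plan until the alarm, and $\sigma^*$ afterwards. Let $Y=y$ before the alarm, and let $Y$ be the value of the current position from the alarm on. By (14), $Y$ is a bounded submartingale.

The level equals $Y$ until the first node with $Y\le0$, and it equals $0$ from then on. It is the positive part of a stopped submartingale, and hence a submartingale. By (14), it belongs to $L^N_s$ whenever the play enters a state $s$.

In a round of $\mathcal G$, Player 1 privately runs this process through the positions determined by the action and the successor, and then announces the new level. A round almost surely contains finitely many nodes. Optional stopping, applied with the action of Player 2 fixed if the state belongs to Player 2, gives (R1).

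If the alarm is raised, (R2) follows from Lemma 3. If there is no alarm and the level never reaches $0$, then (14) gives $\lim b_0-\eta\ge1/N$. Validity then implies that $\Phi$ holds almost surely on this event. So the strategy follows $L^N$.

**Performance.** Until the alarm, a strategy of Player 2 acts as an opponent of the plan that simulates the rounding coins itself. Extend this opponent arbitrarily after the alarm. Against it, the plan yields $\mathbb E f_i\ge u_i-\varepsilon/2-\eta$. Our play differs from the play of the plan only if the alarm is raised. Therefore our strategy yields
$$\mathbb E f_i\ge u_i-\varepsilon/2-2\eta\ge u_i-\varepsilon.\qquad∎$$

### B.2 Proofs of Corollaries 1 and 2

Consider the product of $\mathcal G$ with a finite, possibly probabilistic, automaton that reads the play. Either player can simulate the automaton. So the value of $\Phi$ at a product state $(s,q)$ is $v^*(s)$, and its level set is $L^N_s$.

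A strategy that follows the $N$-level certificate of the product therefore yields one that follows $L^N$ in $\mathcal G$: Player 1 runs the automaton privately. For a deterministic automaton with $m$ states, the product has size at most $nm$. Corollary 1 now follows from Theorem 2.

For Corollary 2, committing strategies follow $L^N$ by Lemma 3, so they are $\lambda$-winning.

To prove near-optimality, use an automaton that starts with $m=\lceil144/\varepsilon^2\rceil$ tokens. In round $t$, each remaining token is independently removed with probability $1-\beta$. A removed token is *scored* with probability $r(s_t,a_t)$. The automaton stores the numbers of remaining and scored tokens, so the product has size at most $n(m+1)^4$. The final fraction $f$ of scored tokens is a criterion on the product.

Let $X_t$ be the fraction of tokens remaining at the start of round $t$. Under any pair of strategies, $mX_t$ is binomial with parameters $m$ and $\beta^t$. Hence $\mathbb E|X_t-\beta^t|\le\beta^{t/2}/\sqrt m$. Moreover,
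$$f-\sum_t(1-\beta)X_t\,r(s_t,a_t)$$
is the limit of a martingale with mean $0$ and variance at most $\sum_t(1-\beta)\beta^t/m=1/m$. Consequently, under any pair of strategies,
$$\mathbb E|f-D|\le\frac1{\sqrt m}\Bigl(1+\frac{1-\beta}{1-\sqrt\beta}\Bigr)\le\frac3{\sqrt m}\le\frac\varepsilon4.$$

The given strategy, ignoring the automaton, is $\lambda$-winning in the product and guarantees $u-\varepsilon/4$ for $f$. Apply Theorem 2 to the product with $k=1$ and precision $\varepsilon/4$, which is possible for a suitable $c_2$. We obtain a strategy that follows $L^N$ and guarantees $u-3\varepsilon/4$ for $D$.

Finally, switch to the fallback after $t$ rounds, where $\beta^t\le\varepsilon/4$. The resulting strategy is committing and guarantees $u-\varepsilon$. ∎

### B.3 Proof of Proposition 1

In the initial state, Player 1 may enter a winning sink, enter a losing sink, or toss a fair coin. A toss leads to a state *heads* or a state *tails*, and both return to the initial state. The objective $\Phi$ is to avoid the losing sink.

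Let $\Psi_m$ be the event that the number of heads minus the number of tails reaches $m$ before $-m$, and that the play ends in the losing sink. For part 1, toss until this difference is $\pm m$, then lose at $m$ and win at $-m$.

For part 2, stop the difference at $\pm m$ and rescale it to a martingale $X_t\in[0,1]$. It has $X_0=\frac12$ and $|\Delta X_t|\le\frac1{2m}$. Let $\ell_t$ be the level. By (R1),
$$g\,\mathbb E\sum_t|\Delta\ell_t|\le\mathbb E\sum_t(\Delta\ell_t)^2\le\mathbb E\,\ell_\infty^2\le1.$$
Since $X$ is a non-negative martingale and $\ell$ is a submartingale, the expected increment of $X_t(1-\ell_t)$ is at most $\mathbb E|\Delta X_t\,\Delta\ell_t|$. On $\Psi_m$ we have $X_\infty=1$ and, by (R2), $\ell_\infty=0$ almost surely. Therefore
$$\Pr(\Psi_m)\le\mathbb E[X_\infty(1-\ell_\infty)]\le\frac14+\frac1{2mg}.\qquad∎$$
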